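# Sharp Refinement Depth for the Precision Barrier in Generative Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based robot policies turn Gaussian noise into actions through a sequence of invertible refinement steps. Suppose no step contracts distances by more than a factor $\lambda$. Soh and Lim showed that reaching the $\delta$-tube around a $k$-dimensional manifold in $\mathbb R^d$ then takes at least about $\frac{d-k}{d}\log_{1/\lambda}\frac1\delta$ steps. Contracting straight toward the manifold takes $\log_{1/\lambda}\frac1\delta$ steps.

We close this gap for fixed dimension, $\lambda$ and hallucination level. For a fixed compact $C^1$ manifold with $1\le k<d$, and steps whose log-Jacobian determinants are $\kappa$-Lipschitz ($1\le\kappa\le\infty$), the optimal depth is
$$\max\Big\{\tfrac{d-k}{d}\log_{1/\lambda}\tfrac1\delta,\ \log_{1/\lambda}\tfrac1{\kappa\delta}\Big\}+O(1).$$
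Their bound is therefore attained under its own hypotheses, and it improves by the factor $d/(d-k)$ when $\kappa$ is bounded.

With no constraint on $\kappa$, we also determine the leading constant for arbitrary safe sets. Uniformly over Borel sets $S$ in the unit cube of $\mathbb R^d$, $d\ge2$, the optimal depth is $(\frac1d+o(1))\log_{1/\lambda}\frac1{|S|}$ as the positive volume $|S|$ tends to zero. This depth is achieved by a policy that covers $S$ almost uniformly.

## 1 Introduction

Many vision-language-action (VLA) models produce an action by drawing Gaussian noise and refining it over several steps. In a contact task, the valid actions fill only a thin tube around a lower-dimensional manifold, and a sample outside the tube is an *action hallucination*. Soh and Lim [1] call this the *precision barrier*. They prove that a decoder must fold its latent space, collapse it, or hallucinate. They deduce a lower bound on the number of steps when each step contracts by at most a factor $\lambda$.

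There are two reasons to expect that bound to be loose. First, its proof credits every step with full contraction in all $d$ directions, although only the $d-k$ normal directions appear to help. For a hypersurface, the bound is $d$ times smaller than the depth of the obvious sampler. Second, the proof uses only the volume of the safe set. One would expect a curved, disconnected or fractal set to be harder to reach than a cube of equal volume.

We show that, at a fixed hallucination level, neither objection changes the leading term. A head can cut the distribution into pieces, shrink them in every direction at once, and reassemble them at lower-order cost. Doing so requires steps that vary on fine spatial scales, and for manifolds we determine how fine.

**Contributions.** We fix the dimension $d\ge2$, the contraction limit $\lambda$ and the error level $\eta$, and prove the following.

- A **depth law for compact contact manifolds** (Theorem 3). It gives matching bounds, up to an additive constant, at every tolerance $\delta\le1$ and every Jacobian regularity $\kappa\ge1$.
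- **Tightness of the precision trilemma** of [1] for these manifolds, up to a constant factor and for every folding budget (Corollary 4).
- A **depth law for arbitrary targets in the unit cube** (Theorem 5 and Corollary 6), with the optimal leading constant $1/d$. Here the regularity of the steps is unconstrained.

**Related Work.** The volume lower bound appears in [1] and, for total variation, in Verine et al. [2]. Ruiz-Balet and Zuazua [3] give an entropy version for neural flows. Approximation by flows is studied in [3, 4, 5], and decomposition of smooth maps into near-identity layers in [6]. To our knowledge, no earlier construction matches the leading constant of the volume bound for tubes or for general sets.

The closest geometric result is Gáspár's solution of Laczkovich's problem [7]. It gives a Lipschitz map, with constant $O_d(|S|^{-1/d})$, from any set $S$ of finite positive volume onto the unit cube. That is a statement about one possibly non-injective map. Depth concerns a factorization into invertible maps, which can need far more factors than the logarithm of the overall distortion [8]. David, Romney and Schul [9] factor bi-Lipschitz maps into maps of small distortion outside a small set. De Masi and Marchese [10] prescribe Jacobians on most of a singular measure. Some error must be allowed in such statements, because a bounded positive density need not be the Jacobian of a bi-Lipschitz map [11].

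We borrow several tools. Flows that rotate the cells of a grid come from the mixing literature [12], and the moving of families of cubes resembles [9]. Lemma 9 combines Moser's method [13] with Bogovskiĭ's operator [14] and Lipschitz truncation [15]. We also use Whitney decompositions [16] and random dyadic grids [17]. The new ingredients are the digit schedule behind Theorem 3 and the simultaneous expansion of many scales behind Theorem 5.

## 2 Preliminaries

As in [1], we fix the state and the instruction. Latents and actions lie in $\mathbb R^d$ with $d\ge2$, and the latent $Z$ has the standard Gaussian law $\gamma$. We write $|S|$ for Lebesgue measure and $\mathrm{TV}$ for total variation distance. Throughout, $\lambda\in(0,1)$ and $\ell:=\log(1/\lambda)$. All proofs are in the appendix.

**Action Heads.** We use the steps of the $K$-step precision tradeoff in [1], with two optional restrictions.

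**Definition 1 (Refinement step).** A *step* is a $C^1$ diffeomorphism $\Phi$ of $\mathbb R^d$ with $\sigma_{\min}(D\Phi)\ge\lambda$ everywhere. It is *two-sided* if also $\sigma_{\max}(D\Phi)\le1/\lambda$. It is *$\kappa$-regular* if $\log|\det D\Phi|$ is $\kappa$-Lipschitz, where $\kappa=\infty$ imposes no condition. A *head of depth $K$* is a composition of $K$ steps.

Our lower bounds allow one-sided steps. Our depth upper bounds use only two-sided ones.

**Definition 2 (Hallucination rate).** For a map $F$ and a Borel safe set $S$, let $H(F;S):=\Pr[F(Z)\notin S]$.

**The Volume Bound.** A head $F$ of depth $K$ has $|\det DF|\ge\lambda^{dK}$. Hence
$$\text{the density of }F(Z)\text{ is at most }e^{dK\ell},\qquad 1-H(F;S)\le e^{dK\ell}|S|.\tag{1}$$
This is the estimate of [1, 2] whose sharpness we study.

## 3 Contact Manifolds

### 3.1 Depth and Jacobian Regularity

Let $\mathcal M\subset\mathbb R^d$ be a nonempty compact $C^1$ submanifold of dimension $1\le k<d$, and let $\mathcal M_\delta$ be its closed $\delta$-neighborhood. Fix $\eta\in(0,1)$. Let $K^*(\delta,\kappa)$ be the least depth of a head $F$ with $\kappa$-regular steps and $H(F;\mathcal M_\delta)\le\eta$.

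**Theorem 3 (Depth law for contact manifolds).** *There is $C=C(\mathcal M,\lambda,\eta)$ such that, for all $\delta\in(0,1]$ and $\kappa\in[1,\infty]$,*
$$\left|\,K^*(\delta,\kappa)-\frac1\ell\max\Big\{\frac{d-k}{d}\log\frac1\delta,\ \log\frac1{\kappa\delta}\Big\}\right|\le C .$$
*The upper bound is attained with two-sided steps.*

The first term is the lower bound of [1]. The second is a new obstruction: a regular head has an output density that varies little over distances $\lambda^K/\kappa$, so it cannot resolve a much thinner tube. The two terms cross at $\kappa=\delta^{-k/d}$.

The construction (Appendix B.2) is easiest to see for a line in the plane. Cut the unit square into $m$ horizontal bands. Contract the horizontal coordinate by a factor $m$, and at the same time squeeze each band toward its own midline by a factor $m$. This takes $\ell^{-1}\log m+O(1)$ steps and leaves a column of $m$ bars, each of size $m^{-1}\times m^{-2}$. Now turn the column by a right angle and turn each bar back. This takes $O(1)$ steps and lays the bars end to end, in a strip of thickness $m^{-2}$.

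### 3.2 The Fold–Collapse Tradeoff

For a $C^1$ map $F$, let $N_\delta$ be the essential supremum over $a\in\mathcal M_\delta$ of the number of preimages of $a$. Let $\sigma_*(\delta)$ be the essential infimum of $\sigma_{\min}(DF)$ on $F^{-1}(\mathcal M_\delta)$. The trilemma of [1] states that $H\le\eta$ forces $N_\delta\,\sigma_*(\delta)^{-d}\gtrsim\delta^{-(d-k)}$.

**Corollary 4 (The trilemma is tight).** *There is $c=c(\mathcal M,\eta)>0$ with the following property. For every $\delta\in(0,1]$ and integer $N\ge1$, some $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ satisfies*
$$H(F;\mathcal M_\delta)\le\eta,\qquad N_\delta\le N,\qquad \sigma_*(\delta)\ge c\,(N\delta^{d-k})^{1/d}.$$

**Implications for VLAs.** No argument based only on per-step singular values can improve the $K$-step bound of [1] by more than an additive constant. A bound on Jacobian regularity does improve it. If $\kappa$ stays bounded as $\delta\to0$, plain normal contraction is optimal. If $\kappa=\delta^{-\beta}$ with $\beta\ge0$, the coefficient of $\log_{1/\lambda}(1/\delta)$ is $\max\{1-k/d,\,1-\beta\}$. For the grasp dimensions used in [1], $d=7$ and $k=2$, it falls linearly from $1$ to $5/7$ and then stays constant.

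## 4 Arbitrary Safe Sets and Action Distributions

The previous construction exploits the product structure of a tube. We now drop all structure and also require the head to reproduce a prescribed distribution. For a probability density $p$ supported in $[0,1]^d$, define
$$E_\eta(p):=\min\Big\{E\ge0:\ \int(p-e^E)_+\le\eta\Big\}.$$
This is the logarithm of the peak density after trimming mass $\eta$. Let $K_\eta(p)$ be the least depth of a head $F$ with $\mathrm{TV}(F_\#\gamma,p)\le\eta$.

**Theorem 5 (Depth law for arbitrary targets).** *Let $0<\eta'<\eta<1$ and $\varepsilon>0$. There is $C=C(d,\lambda,\eta-\eta',\varepsilon)$ such that every probability density $p$ supported in $[0,1]^d$ satisfies*
$$\frac{E_\eta(p)}{d\ell}\ \le\ K_\eta(p)\ \le\ (1+\varepsilon)\frac{E_{\eta'}(p)}{d\ell}+C .$$
*The upper bound is attained with $C^\infty$ two-sided steps.*

**Corollary 6 (Depth law for arbitrary safe sets).** *Let $\eta\in(0,1)$ and $\varepsilon>0$, and let $S\subset[0,1]^d$ be Borel with $|S|>0$. The least depth $K$ of a head with $H(F;S)\le\eta$ satisfies*
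$$\frac{\log((1-\eta)/|S|)}{d\ell}\ \le\ K\ \le\ (1+\varepsilon)\frac{\log(1/|S|)}{d\ell}+C(d,\lambda,\eta,\varepsilon).$$
*The upper bound holds with an output law within total variation $\eta$ of the uniform law on $S$.*

The constants do not depend on the target, which may have structure at arbitrarily many scales. The proof (Appendix C) runs the head backward and spreads $p$ out. To match (1), most of the mass must expand in all $d$ directions at almost the maximal rate.

We organize the mass into $J$ generations of nested cubes. In each generation we shuffle the cubes to make room, and then inflate them. Shuffling is expensive, but it only translates the cubes, so it does not disturb their contents. All generations can therefore shuffle at once. Their expansions accumulate, while the cost of shuffling is paid a single time.

**Implications for VLAs.** For safe sets in a fixed bounded region, the number of components, their separation and their curvature do not affect the leading term of the depth. Neither does the requirement to cover the whole set. This is consistent with the topological barrier of [1], since $\eta>0$ is fixed. A depth lower bound with a larger leading constant must use further properties of the steps, as Theorem 3 does.

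## 5 Conclusions, Discussion, and Future Work

At a fixed hallucination level, the volume argument behind the precision barrier gives the correct refinement depth. It is correct up to an additive constant for compact manifolds, and to leading order for every safe set in the unit cube. For manifolds, a constraint on Jacobian regularity raises the depth by an amount that we determine up to an additive constant.

**Limitations and future work.** These are existence results at a fixed state, and they do not address network size or training. The constants depend on $d$ and $\eta$, and those in Theorem 5 are very large. The head in Theorem 3 covers one patch of the manifold. Corollary 6 gives full coverage, but with a weaker remainder and no control of $\kappa$. We do not know whether $\varepsilon$ can be taken to be zero in Theorem 5.

# Supplementary Material

## A Flows and Refinement Steps

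Cubes are axis-parallel, and closed unless stated otherwise. We write $aQ$ for the concentric dilate of $Q$, and put $I=[-\frac12,\frac12]^d$. A *homothety* is a map $x\mapsto rx+y$ with ratio $r>0$.

A *flow* $(g_t)_{0\le t\le T}$ solves $\dot g_t=v_t(g_t)$ with $g_0=\mathrm{id}$, where $v$ is Borel and $\sup_t(|v_t(0)|+\operatorname{Lip}v_t)<\infty$. Its *cost* is $\int_0^T\operatorname{Lip}v_t\,dt$, and we call $g_T$ a *flow map*.

Costs add under composition and are unchanged by inversion. A flow map of cost $c$ is $e^c$-bi-Lipschitz. If $\operatorname{Lip}u\le\frac12$, the path $\mathrm{id}+tu$, $0\le t\le1$, is a flow whose velocity is $2\operatorname{Lip}u$-Lipschitz.

**Lemma 7 (From flows to steps).**

*(a) Suppose $v$ is smooth on each of finitely many time intervals, $\operatorname{Lip}v_t\le1$ and $\operatorname{Lip}(\operatorname{div}v_t)\le\kappa\lambda$. Then $g_T$ is a composition of $\lceil T/\ell\rceil$ two-sided $\kappa$-regular steps.*

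*(b) Let $g$ be a flow map of cost $c$, and let $\mu$ be an absolutely continuous probability measure. Then $g_\#\mu$ is a limit in total variation of laws $F_\#\mu$, where each $F$ is a composition of at most $c/\ell+1$ smooth two-sided steps.*

*Proof.* (a) Cut time into intervals of length at most $\ell$. Each piece is $e^\ell$-bi-Lipschitz. Its log-Jacobian is the integral of $\operatorname{div}v$ along trajectories, so it has Lipschitz constant at most $\kappa\lambda\int_0^\ell e^t\,dt\le\kappa$.

(b) Mollify $v$ in space at scale $s$. This does not increase the cost. The resulting flows $g^s_t$ are smooth and uniformly bi-Lipschitz. As $s\to0$ they converge uniformly to $g_t$, and so do their inverses. If $\mu$ has density $\rho$, then $(g^s_T)_\#\mu$ has density
$$\rho(y^s_0)\exp\Big(-\int_0^T\operatorname{div}v^s_t(y^s_t)\,dt\Big),\qquad y^s_t=g^s_t\circ(g^s_T)^{-1}.$$
The functions $\operatorname{div}v^s_t$ are uniformly bounded and converge in $L^1_{\rm loc}$. Composition with uniformly bi-Lipschitz, uniformly convergent maps preserves $L^1_{\rm loc}$ convergence, as one sees by approximating the limit with continuous functions.

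So these densities converge in $L^1_{\rm loc}$. The laws converge weakly to the probability measure $g_\#\mu$, and hence they converge in total variation. Finally, cut time into intervals of cost at most $\ell$. ∎

**Lemma 8 (From the Gaussian to the cube).** *For every $\eta>0$ there is a smooth flow map $\Psi$ such that $\Psi_\#\gamma$ is within total variation $\eta$ of the uniform law on $I$. It is a composition of finitely many two-sided $1$-regular steps.*

*Proof.* Let $\psi$ equal the normal distribution function minus $\frac12$ on a long interval. Extend it smoothly, with $\psi'$ bounded above and away from zero and with $\psi''$ bounded. Let $\Psi$ apply $\psi$ to each coordinate. The path $(1-t)\,\mathrm{id}+t\Psi$ has a velocity with bounded first and second derivatives. Slow it down and apply Lemma 7(a). ∎

## B Contact Manifolds: Proofs and Additional Details

Constants in this appendix may depend on $\mathcal M$, $\lambda$ and $\eta$, but not on $\delta$ or $\kappa$.

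### B.1 Proof of the Lower Bound (Theorem 3)

The manifold is covered by finitely many Lipschitz graphs over $k$-planes. Fubini's theorem therefore gives
$$|\mathcal M_\delta|\le C\delta^{d-k},\qquad |\mathcal M_\delta\cap B(a,r)|\le C\delta^{d-k}r^k\quad(0<\delta\le r\le1).\tag{2}$$
With (1), the condition $H\le\eta$ forces $K\ell\ge\frac{d-k}{d}\log\frac1\delta-C$.

Now let $\kappa<\infty$, and let $G=F^{-1}$. The inverse of each step is $1/\lambda$-Lipschitz. By the chain rule, $\log|\det DG|$ has Lipschitz constant at most
$$\kappa\sum_{i=1}^K\lambda^{-i}\le\frac{\kappa\lambda^{-K}}{1-\lambda}.$$
Put $r=\lambda^K/\kappa\le1$. If $|a-a'|\le r$, then $|G(a)-G(a')|\le1$ and $|\det DG(a)|\le C|\det DG(a')|$.

Let $\varphi$ be the Gaussian density. The function $\tilde\varphi(z)=\sup_{|z'-z|\le1}\varphi(z')$ is integrable. The output density is $p=(\varphi\circ G)|\det DG|$. It satisfies $p(a)\le C\tilde p(a')$ whenever $|a-a'|\le r$, where $\tilde p=(\tilde\varphi\circ G)|\det DG|$ has integral $\int\tilde\varphi$.

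Average over $a'\in B(a,r)$ and integrate over the tube. If $\delta\le r$, then (2) gives
$$1-H\le C\int\tilde p(a')\frac{|\mathcal M_\delta\cap B(a',r)|}{|B(a',r)|}\,da'\le C(\delta/r)^{d-k}.$$
The final bound is trivial if $\delta>r$. Hence $H\le\eta$ forces $K\ell\ge\log\frac1{\kappa\delta}-C$. ∎

### B.2 Proof of the Upper Bound (Theorem 3)

Put $\theta=\eta/(40d^2)$, and let $m\ge1/\theta$ be an odd integer. Write $u\in[-\frac12,\frac12]$ in balanced base $m$:
$$u=\sum_{i\ge1}u^{(i)}m^{-i},\qquad u^{(i)}\in\mathbb Z,\quad |u^{(i)}|\le\tfrac{m-1}{2}.$$
A *level-$j$ cell* is an interval of length $m^{-j}$ centered on $m^{-j}\mathbb Z$. Its *core* consists of the points within $(\frac12-\theta)m^{-j}$ of its center. The center of the cell containing $u$ is given by the first $j$ digits of $u$.

**Step 1: Two operations on digits.** An *insertion at level $j$* contracts one coordinate by a factor $m$ toward the center of its level-$j$ cell. It inserts a zero at position $j+1$ and shifts the later digits.

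A *turn at level $j$* rotates a pair of coordinates by $\pm90^\circ$ about the center of their level-$j$ square cell. It rotates every pair of digits after position $j$. A turn at level $j-1$, followed by the opposite turn at level $j$, thus exchanges the two digits at position $j$, up to a sign. It changes no other digit.

**Step 2: Smooth flows that agree with them on cores.** Choose smooth $1$-periodic functions $\chi$ and $\sigma$ such that

- $\chi(u)=u$ for $|u|\le\frac12-\theta$;
- $\sigma(u)=u$ for $|u|\le\frac18$, and $|\sigma'|\le1$ everywhere.

Flow along $-\chi$ for time $\log4$, and then along $-\sigma$ for time $\log(m/4)$. This performs a level-$0$ insertion on every core.

For a turn, flow both coordinates along $-\chi$ for time $\log 4$. The product of the cores now lies in a disc of radius $\frac14$. Rotate that disc rigidly, using a smooth periodic field, and then reverse the first flow.

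Slow down every field other than $-\sigma$ so that it is $1$-Lipschitz. An insertion then takes time $\log m+O(1)$, and a turn takes time $O(1)$.

At level $j$, use the field $m^{-j}v(m^j\,\cdot)$. It has the same Lipschitz constant, and its second derivatives are $O(m^j)$. Insertions in different coordinates can run simultaneously, because the combined field has a diagonal derivative of norm at most $1$.

**Step 3: The schedule.** Write the coordinates as $x_1,\dots,x_k,y_1,\dots,y_{d-k}$. In round $r=1,\dots,d-k$, do the following.

1. Simultaneously insert at level $j-1$ in each $x_j$, and at level $k$ in every $y_s$.
2. For $j=1,\dots,k$, exchange digit $j$ of $x_j$ with digit $j$ of $y_r$.

Apply the exact digit operations to a uniform point of $I$. At all times the digits are independent, and each is either uniform or identically zero.

After round $r$, every $y_s$ has zeros in positions $k+1,\dots,k+r$. For $s\le r$ it also has zeros in positions $1,\dots,k$. All other digits are uniform. The final point is therefore uniform on
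$$[-\tfrac12,\tfrac12]^k\times[-\tfrac12m^{-d},\tfrac12m^{-d}]^{d-k}.\tag{3}$$

A coordinate lies outside its level-$j$ core only if $|u^{(j+1)}|>\frac{m-1}2-\theta m$. This has probability at most $2\theta+2/m\le4\theta$. There are at most $5d^2$ pairs consisting of an operation and a coordinate on which it acts. So the smooth flow agrees with the exact operations with probability at least $1-20d^2\theta=1-\eta/2$.

The flow lasts for time $(d-k)\log m+O(1)$, and it satisfies $\operatorname{Lip}v_t\le1$. Only levels up to $k$ occur, so $\operatorname{Lip}(\operatorname{div}v_t)\le Am^k$ for a constant $A$.

**Step 4: Choosing the base.** Let
$$m_*=\min\{\delta^{-1/d},\ (\kappa\lambda/A)^{1/k}\}.$$
If $m_*\ge1/\theta+2$, take $m$ to be the largest odd integer not exceeding $m_*$. Otherwise omit Step 3 and put $m=1$, so that (3) is $I$ itself. In both cases $m^{-d}\ge\delta$, and
$$k\log m\ge\min\{\tfrac kd\log\tfrac1\delta,\ \log\kappa\}-O(1).$$

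Next, contract $y$ linearly at unit rate for time $\log(\sqrt d\,m^{-d}/\delta)$. This gives $|y|\le\delta$ on the image of (3). The total time is
$$\log\tfrac1\delta-k\log m+O(1)\le\max\{\tfrac{d-k}d\log\tfrac1\delta,\ \log\tfrac1{\kappa\delta}\}+O(1).$$
Lemma 7(a) converts this flow into the required number of two-sided $\kappa$-regular steps.

**Step 5: Entering and leaving the cube.** Precede the flow by the map $\Psi$ of Lemma 8, with error $\eta/2$.

Up to a rigid motion, $\mathcal M$ contains the graph over some cube $[-\frac\rho2,\frac\rho2]^k$ of a compactly supported $C^1$ map $\phi:\mathbb R^k\to\mathbb R^{d-k}$. Follow the flow by $(x,y)\mapsto(\rho x,y)$, then by $(x,y)\mapsto(x,y+\phi(x))$, and then by that rigid motion. Each of these is a composition of $O(1)$ two-sided steps with constant Jacobian determinant. For the shear, use $\phi/n$ a total of $n$ times.

The output lies in $\mathcal M_\delta$ with probability at least $1-\eta$. ∎

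### B.3 Proof of Tightness of the Trilemma (Corollary 4)

Run the construction above with $\lambda=\frac12$, $\kappa=\infty$ and error $\eta/2$. Write the head as $F_0\circ\Psi$. Then $\sigma_{\min}(DF_0)\ge c\,\delta^{(d-k)/d}$ and $\sigma_{\min}(D\Psi)\ge c$. Choose $R$ with $F_0^{-1}(\mathcal M_\delta)\subset[-R,R]^d$.

Let $n=\lfloor N^{1/d}\rfloor$. Take the continuous zigzag with slopes $\pm n$ that maps each of $n$ equal subintervals of $[-\frac12,\frac12]$ onto the whole interval, and extend it linearly. It preserves the uniform law.

On tiny neighborhoods of its corners, replace it by tall smooth spikes whose tips lie outside $[-R,R]$. This gives a $C^1$ function $\omega$ with $n$ strictly monotone branches, such that $|\omega'|\ge n$ wherever $|\omega|\le R$.

Let $W$ apply $\omega$ to each coordinate, and put $F=F_0\circ W\circ\Psi$. If the neighborhoods are small enough, then $H\le\eta$. Also $N_\delta\le n^d\le N$ and $\sigma_*(\delta)\ge c^2n\,\delta^{(d-k)/d}$. Since $n\ge N^{1/d}/2$, the claim follows. ∎

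## C Arbitrary Targets: Proofs and Additional Details

We use two standard results on a cube $Q$. Their constants depend only on $d$, by scaling.

- **Divergence equation** [14]. For every $h\in L^3(Q)$ with mean zero there is $w\in W^{1,3}_0(Q;\mathbb R^d)$ with $\operatorname{div}w=h$ and $\|Dw\|_p\le C\|h\|_p$ for both $p=2$ and $p=3$.
- **Lipschitz truncation** [15]. For every $w\in W^{1,3}_0(Q;\mathbb R^d)$ and $\Lambda>0$ there is a $\Lambda$-Lipschitz field $u$, vanishing outside $Q$, with $|\{u\ne w\}|\le C\Lambda^{-3}\|Dw\|_3^3$.

### C.1 Prescribing a Jacobian Approximately

**Lemma 9.** *For $B\ge2$ there is $A=A(d,B)\ge2$ with the following property. Let $f:Q\to[1/B,B]$ be measurable with average $1$, and put $\Delta=\int_Q|f-1|$. Let $\Lambda\ge A$, and let $n\ge\Lambda^2$ be an integer. Then there are $\Lambda$-Lipschitz fields $u_0,\dots,u_{n-1}$, vanishing outside $Q$, such that the maps $g_0=\mathrm{id}$ and $g_{i+1}=(\mathrm{id}+u_i/n)\circ g_i$ satisfy*
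$$\int_Q\max_{0\le i\le n}\Big|\det Dg_i-1-\frac in(f-1)\Big|\le A\Lambda^{-2}\Delta .$$
*Each $g_i$ is a flow map of cost at most $2\Lambda$, and it maps $Q$ onto itself.*

*Proof.* Here $C$ depends on $d$ and $B$. Put
$$a_i=\det Dg_i,\qquad a_i^*=1+\tfrac in(f-1),\qquad e_i=a_i-a_i^*,\qquad \phi_i=(f-1)/a_i^* .$$
Note that $|\phi_i|\le B^2$. Suppose $g_i$ has been built and $\|e_i\|_1\le\Delta$. Let $\psi_i=\phi_i\circ g_i^{-1}$. Changing variables gives
$$\int_Q\psi_i=\int_Q\phi_ie_i,\qquad \|\psi_i\|_1\le\Delta+B^2\|e_i\|_1 .$$
Let $h$ be $\psi_i$ minus its average. Then $\|h\|_\infty\le C$ and $\|h\|_1\le C\Delta$, so $\|h\|_p^p\le C\Delta$ for $p=2,3$.

Solve $\operatorname{div}w=h$, and let $u_i$ be the truncation of $w$ at level $\Lambda$. The set $X=\{u_i\ne w\}$ has volume at most $C\Lambda^{-3}\Delta$, and $Du_i=Dw$ almost everywhere outside $X$. Hence
$$\|Du_i-Dw\|_1\le C\Lambda|X|+\|Dw\|_3|X|^{2/3}\le C\Lambda^{-2}\Delta,\qquad \|Du_i\|_2^2\le C\Delta .$$
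It follows that $\|\operatorname{div}u_i-\psi_i\|_1\le C(\Lambda^{-2}\Delta+\|e_i\|_1)$.

By the chain rule,
$$e_{i+1}-e_i=a_i\cdot\big[\det(\mathrm{Id}+Du_i/n)-1-\psi_i/n\big]\circ g_i+e_i\phi_i/n .$$
The determinant equals $1+\operatorname{div}u_i/n+O(|Du_i|^2/n^2)$. Changing variables again and using $n\ge\Lambda^2$, we obtain
$$\|e_{i+1}-e_i\|_1\le\frac Cn\big(\Lambda^{-2}\Delta+\|e_i\|_1\big).$$
Since $e_0=0$, Grönwall's inequality gives $\sum_{j\le i}\|e_{j+1}-e_j\|_1\le e^C\Lambda^{-2}\Delta$. For $A=\max\{2,e^C\}$, this both closes the induction and proves the estimate. ∎

**Remark: Bounded densities.** Let $\rho\le B'$ be a probability density on the unit cube. Apply the lemma to $f=(1-\frac\eta2)\rho+\frac\eta2$, with $\Lambda$ so large that $\|\det Dg_n-\rho\|_1\le2\eta$. The map $g_n$ pushes the density $\det Dg_n$ to the uniform law. So it carries $\rho$ to within total variation $\eta$ of uniform, at a cost depending only on $d$, $B'$ and $\eta$.

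### C.2 Expanding One Generation of Cubes

**Lemma 10.** *Let $R\ge2$ be an integer and let $\xi>0$. There are $q\ge2$, a power of two $N\ge2$, and $\Gamma<\infty$, depending only on $d$, $R$ and $\xi$, with the following property.*

*Let $Q$ be a cube. Let $\mathcal P$ be a finite family of cubes in $Q$, with disjoint interiors and total volume $V\le|Q|/(2R^d)$. Let $\theta\in(0,\frac14]$. Split each $P\in\mathcal P$ into $N^d$ equal cubes $T$, and call the cubes $(1-\theta)T$ the* particles *of $P$.*

*Then the members of $\mathcal P$ can be labeled good or bad, and there is a flow on $[0,4]$, such that:*

1. *The bad cubes have total volume at most $\xi V/\log(qR)$.*
2. *The velocity vanishes outside $Q$. It is $C_d/\theta$-Lipschitz during $[0,1]$ and $\Gamma$-Lipschitz during $[1,4]$.*
3. *At all times the flow is a homothety on each particle. The logarithm of its ratio changes at the rate $\beta(t)$ given below.*

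| Time | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ |
|---|---|---|---|---|
| $P$ good | $-\log4$ | $-\log2$ | $0$ | $\log R$ |
| $P$ bad | $-\log4$ | $-\log q$ | $0$ | $0$ |

*Proof.* **Step 1: Moving rooms.** Let $B=R^d$. Set $f=B$ on $\bigcup\mathcal P$, and let $f$ be constant on the rest of $Q$, with overall average $1$. That constant lies in $[\frac12,1]$, and $\Delta\le2BV$. Apply Lemma 9, with $\Lambda$ and $n$ chosen below. Put
$$L=e^{2\Lambda},\qquad q=2\sqrt d\,L,\qquad b=1/(64dL^{d+1}).$$

Call $P$ *good* if the integrand of Lemma 9 has average at most $\frac12$ over $P$. Then
$$|g_i(P)|\ge\tfrac12|P|\ \text{ for all }i,\qquad |g_n(P)|\ge(B-\tfrac12)|P|.\tag{4}$$
The bad cubes have total volume at most $4AB\Lambda^{-2}V$. Since $\Lambda^{-2}\log(qR)\to0$ as $\Lambda\to\infty$, we can fix $\Lambda$ so that item 1 holds.

Next fix a power of two $N\ge2$ such that $s=1/(2N)$ satisfies $4Rs\sqrt d\le b/L^2$. We choose $n$ last.

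The sets $g_i(P)$ will serve as rooms for the particles of $P$. For each $i$ they have disjoint interiors. When discussing one cube $P$, with center $c_P$, we measure lengths in units of its side. This does not affect Lipschitz constants.

Put $U_i=g_i(P)-g_i(c_P)$. The *depth* of a point of $U_i$ is its distance to the complement of $U_i$. Since $g_i$ is $L$-bi-Lipschitz, the following hold.

- The origin has depth at least $1/(2L)$.
- The points of depth less than $4b$ have volume at most $L^d\cdot2d\cdot4bL=\frac18$.
- Any two points of depth at least $b$ are joined by a curve of depth at least $b/L^2$. The image of a straight segment in $P$ is such a curve.

Call the points of $s(\mathbb Z+\frac12)^d$ *sites*, and those of $s(R\mathbb Z+\frac12)^d$ *sparse sites*. Cover the points of depth at least $4b$ by the grid cells centered at sites, or at sparse sites, and compare volumes using (4).

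For good $P$, each $U_i$ contains at least $\frac38(2N)^d\ge N^d$ sites of depth at least $3b$. Similarly, $U_n$ contains at least $(B-\frac58)(2N/R)^d\ge N^d$ sparse sites of depth at least $3b$.

**Step 2: Shrinking, during $[0,2]$.** First shrink each particle by a factor $4$ about its center. Use a linear field, cut off between the original particle and $\partial T$. This field is $C_d/\theta$-Lipschitz.

All particles now lie at distance at least $1/(4N)$ from $\partial P$. Next contract them together toward $c_P$, by a factor $2$ if $P$ is good and $q$ if $P$ is bad. A linear field cut off near $\partial P$ does this, with Lipschitz constant at most $C_dN\log q$.

In a good cube, the particles now have side at most $s/4$. They are centered at distinct sites of depth at least $\frac14\ge3b$ in $U_0$.

In a bad cube, they all lie within $1/(4L)$ of the origin. These positions have depth at least $b$ in every $U_i$.

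**Step 3: Following the rooms, during $[2,3]$.** For $i=0,\dots,n-1$ we perform a transport and then a rearrangement. Positions are measured from the current point $g_i(c_P)$. Before each transport, the particles of good cubes occupy sites of depth at least $3b$.

*Transport.* Let $\chi_P(x)=\min\{1,\operatorname{dist}(x,g_i(P)^c)/b\}$, in the units of $P$, and put
$$w_i=u_i+\sum_P\chi_P\cdot\big(u_i(g_i(c_P))-u_i\big).$$
The supports of the summands have disjoint interiors, so $\operatorname{Lip}w_i\le\Lambda':=2\Lambda+\Lambda L\sqrt d/b$. Fix an integer $n\ge\max\{\Lambda^2,2\Lambda'\}$.

Every point of every particle has depth at least $b$. So the flow $\mathrm{id}+tw_i/n$ translates all particles of $P$ by the vector that takes $g_i(c_P)$ to $g_{i+1}(c_P)$. Their relative positions are unchanged.

We have $U_{i+1}=\Theta(U_i)$, where $\Theta$ is a homeomorphism with $|\Theta(y)-y|\le\Lambda|y|/n$. Thus $\Theta^{-1}$ moves points of norm at most $L\sqrt d$ by at most $2\Lambda L\sqrt d/n\le b$. The occupied sites therefore have depth at least $2b$ in $U_{i+1}$.

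*Rearrangement.* In each good cube, choose $N^d$ target sites of depth at least $3b$ in $U_{i+1}$. When $i+1=n$, choose sparse sites. Move the particles that are not on targets to vacant targets, one at a time, as follows.

Join the two sites by a curve of depth at least $b/L^2$. Move the center of the particle to a corner of its cell, then along edges of cells that meet the curve, and finally from a corner to the target.

Since $d\ge2$, every point on a cell edge is at sup-norm distance at least $s/2$ from all sites. So the moving particle stays at least $s/4$ away from every other particle. Its $s/4$-neighborhood stays within $2s\sqrt d$ of the curve, and hence inside the room. A constant field times a cutoff on that neighborhood realizes the motion and fixes the other particles.

The route can be taken to have at most $C_d(L/s)^d$ edges, and there are at most $N^d$ moves. All good cubes can be treated simultaneously, because their rooms have disjoint interiors.

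Give each of the $2n$ transports and rearrangements time $1/(2n)$. The Lipschitz constant of the velocity is then bounded in terms of $d$, $R$ and $\xi$. Throughout this step, particles are only translated.

**Step 4: Inflating, during $[3,4]$.** In each good cube, every particle is now centered in its own cell of side $Rs$, and that cell lies inside the room. Expand the particle by a factor $R$ about its center, to side at most $Rs/4$. A linear field cut off inside the cell does this, with Lipschitz constant at most $C_d\log R$. ∎

### C.3 Expanding Many Generations at Once

**Proposition 11 (Expansion at almost the maximal rate).** *For $\varepsilon\in(0,1)$ there are $\tau\ge1$ and $\alpha>0$, depending only on $d$ and $\varepsilon$, with the following property. Let $\nu$ be an absolutely continuous probability measure, concentrated on a subset of $[0,1]^d$ of volume at most $\alpha$. Then some flow map $g$ of cost at most $(1+\varepsilon)\tau$ maps $[0,1]^d$ into itself and satisfies*
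$$\nu\{\det Dg<e^{(1-\varepsilon)d\tau}\}\le4\varepsilon .$$

*Proof.* **Step 1: Parameters.** With $C_d$ as in item 2 of Lemma 10, choose an integer $R$ such that
$$\varepsilon\log R\ge9dC_d/\varepsilon+10 .$$
Take $q$, $N$ and $\Gamma$ from Lemma 10, with $\xi=\varepsilon/18^d$. Then choose an integer $J\ge\max\{\Gamma,1\}$, and set
$$\theta=\frac{\varepsilon}{9dJ},\qquad M=2\Big(\frac{36NR}{\theta}\Big)^d,\qquad \alpha=\varepsilon M^{-J},\qquad \tau=J\log R .$$

**Step 2: Whitney cubes.** Let $\nu^*(x)$ be the supremum of $\nu(X)/|X|$ over open cubes $X$ containing $x$. For $1\le j\le J$, put $\Omega_j=\{\nu^*>M^j\}$. These sets are open, decreasing in $j$, and contained in $Q_0=[-1,2]^d$.

The weak-type maximal inequality gives $|\Omega_j|\le3^dM^{-j}$. The density of $\nu$ is at most $\nu^*$ almost everywhere, so $\nu(\Omega_J^c)\le\alpha M^J=\varepsilon$.

Consider a translate of the dyadic grid, using cubes of side at most $1$. Let $\mathcal W_j$ be the family of maximal grid cubes $P$ with $3P\subset\Omega_j$. They cover $\Omega_j$ and have disjoint interiors.

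If $\hat P$ is the parent of $P$, then $3\hat P$ contains $3P$ and meets $\Omega_j^c$. Hence, for $x\in P$,
$$\nu(3P)\le6^dM^j|P|,\qquad \operatorname{side}(P)\le\operatorname{dist}_\infty(x,\Omega_j^c)\le4\operatorname{side}(P).\tag{5}$$

For $j<J$ and $P\in\mathcal W_j$, we claim that
$$|\Omega_{j+1}\cap P|\le18^d|P|/M.\tag{6}$$
Let $X$ be an open cube that meets $P$ and has $\nu(X)>M^{j+1}|X|$. If $X$ were at least as large as $P$, then $9X$ would meet $\Omega_j^c$. This would give $\nu(X)\le9^dM^j|X|$, a contradiction. So $X\subset3P$. The weak-type inequality for $\nu|_{3P}$, together with (5), now proves (6).

Split each $P\in\mathcal W_j$ into $N^d$ equal cubes $T$. These are also grid cubes. By (6),
$$|\Omega_{j+1}\cap T|\le\frac{\theta^d}{2(2R)^d}|T|.\tag{7}$$
So a cube of $\mathcal W_{j+1}$ that meets the interior of $T$ lies inside $T$, and its side is at most $\theta\operatorname{side}(T)$.

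**Step 3: A tree that carries most of the mass.** Choose the translation of the grid uniformly in $[0,1)^d$. Fix $x\in\Omega_J$ and a level $j$. By (5), the level-$j$ cube $T$ containing $x$ has one of at most three side lengths, and this list does not depend on the translation. Hence $x\notin(1-3\theta)T$ with probability at most $9d\theta$.

We can therefore fix a translation for which the points that fail at some level have $\nu$-mass at most $9dJ\theta=\varepsilon$. If $x$ does not fail, then for each $j<J$ its cube in $\mathcal W_{j+1}$ lies in $(1-\theta)T$.

Discard all sufficiently small cubes from each $\mathcal W_j$. This leaves finite families and loses mass at most $\varepsilon$ in total.

Let $Q_0$ be the only particle of level $0$. Given a particle $Q$ of level $j-1$, with $j\le J$, let $\mathcal P(Q)$ consist of the remaining cubes of $\mathcal W_j$ that lie in $Q$. The particles of these cubes, as defined in Lemma 10, are the children of $Q$.

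The volume hypothesis of Lemma 10 holds by (7), or by $|\Omega_1|\le3^d/M$ when $j=1$. So the lemma provides labels and a flow $g^Q_t$. All but $3\varepsilon$ of the mass lies in a chain of particles $Q_0\supset Q_1\supset\dots\supset Q_J$.

By (5), the bad cubes of level $j$ have total mass at most
$$6^dM^j\cdot\frac{\xi\,|\Omega_j|}{\log(qR)}\le\frac{\varepsilon}{\log(qR)}.$$
By Markov's inequality, the chains that pass through more than $J/\log(qR)$ bad cubes carry mass at most $\varepsilon$. Remove those chains, and retain $Q_0$ and the particles that lie on a remaining full chain. The retained particles of level $J$ carry mass at least $1-4\varepsilon$.

**Step 4: Running all levels simultaneously.** We define flows $G^Q_t$, supported in $Q$, starting from the leaves. At level $J$, let $G^Q_t=\mathrm{id}$. At other levels, let $G^Q_t=g^Q_t\circ H_t$, where $H_t$ equals $G^{Q'}_t$ on each retained child $Q'$ and is the identity elsewhere.

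Write $v^Q$ and $V^Q$ for the velocities of $g^Q$ and $G^Q$. On a child $Q'$, the map $g^Q_t$ is a homothety $h_t$, with some ratio $r_t$. Therefore, on $h_t(Q')$,
$$V^Q_t=v^Q_t+r_t\,V^{Q'}_t\circ h_t^{-1},\qquad DV^Q_t=\beta_{Q'}(t)\,\mathrm{Id}+DV^{Q'}_t\circ h_t^{-1}.$$
Outside these images, $V^Q_t=v^Q_t$. The added terms are Lipschitz and vanish outside their cubes. Induction now gives
$$\operatorname{Lip}V^{Q_0}_t\le\max_Q\operatorname{Lip}v^Q_t+\max_{\text{retained chains}}\ \sum_{j=1}^J|\beta_{Q_j}(t)| .$$

Integrate this bound using the table in Lemma 10. The cost of $G^{Q_0}$ is at most
$$\frac{C_d}\theta+3\Gamma+J\log4+(J\log2+J)+J\log R\ \le\ \tau+J\Big(\frac{9dC_d}\varepsilon+7\Big).$$

On a retained particle of level $J$, the final map is a homothety. Each good level contributes $\log(R/8)$ to the logarithm of its ratio, and each bad level contributes at least $\log(R/8)-\log(qR)$. The total is at least $J\log(R/8)-J\ge\tau-4J$.

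Finally, compose with the homothety that maps $Q_0$ onto $[0,1]^d$. This adds $\log3$ to the cost and subtracts $\log3$ from the logarithm of the ratio. By the choice of $R$, the cost is at most $(1+\varepsilon)\tau$ and the ratio is at least $e^{(1-\varepsilon)\tau}$. ∎

### C.4 Proof of the Depth Law for Arbitrary Targets (Theorem 5 and Corollary 6)

**Lower bound.** If a head of depth $K$ has output law within $\eta$ of $p$, then (1) gives $\int(p-e^{dK\ell})_+\le\eta$. Thus $E_\eta(p)\le dK\ell$.

**Step 1: Trimming.** Let $E=E_{\eta'}(p)$. Truncate $p$ at height $e^E$, and spread the removed mass uniformly over the cube. This gives a density $\rho_0\le e^{E+1}$ within total variation $\eta'$ of $p$. Put $\zeta=(\eta-\eta')/4$.

**Step 2: Repeated expansion.** Choose $\varepsilon_0\le1/62$ with $(1+\varepsilon_0)/(1-31\varepsilon_0)\le1+\varepsilon$. Take $\tau$ and $\alpha$ from Proposition 11 for $\varepsilon_0$. Put
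$$s=\frac1{d\tau},\qquad \mathcal R(\rho)=\int\rho^{1+s}.$$

Let $\rho$ be a bounded probability density on the unit cube. The set $X=\{\rho>1/\alpha\}$ has volume at most $\alpha$. Apply Proposition 11 to the probability measure proportional to $\rho^{1+s}\mathbf 1_X$. If $X$ is null, take $g=\mathrm{id}$ instead.

We have $(\det Dg)^{-s}\le e^{1+\varepsilon_0}$ almost everywhere, and $(\det Dg)^{-s}\le e^{-1+\varepsilon_0}$ on the expanded set. So the pushforward density $\rho'$ satisfies
$$\begin{aligned}\mathcal R(\rho')=\int\rho^{1+s}(\det Dg)^{-s}&\le\big(e^{-1+\varepsilon_0}+4\varepsilon_0e^{1+\varepsilon_0}\big)\mathcal R(\rho)+e^2\alpha^{-s}\\&\le e^{-(1-31\varepsilon_0)}\mathcal R(\rho)+e^2\alpha^{-s}.\end{aligned}$$

Initially $\mathcal R(\rho_0)\le e^{s(E+1)}$. After $n=\lceil s(E+1)/(1-31\varepsilon_0)\rceil$ rounds we reach a density $\rho_n$ on the unit cube with $\mathcal R(\rho_n)\le C(d,\varepsilon)$. The total cost is at most
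$$n(1+\varepsilon_0)\tau\le(1+\varepsilon)\frac Ed+C(d,\varepsilon).$$

**Step 3: Finishing.** For every $B'$ we have $\int_{\{\rho_n>B'\}}\rho_n\le\mathcal R(\rho_n)B'^{-s}$. So $\rho_n$ is within $\zeta$ of a density on the cube that is bounded in terms of $d$, $\varepsilon$ and $\zeta$.

The remark after Lemma 9 carries that density to within $\zeta$ of uniform, at bounded cost. A translation and the inverse of the map in Lemma 8 carry the uniform law to within $\zeta$ of $\gamma$, again at bounded cost.

Invert the whole composition. Bijections preserve total variation, so we obtain a flow map that sends $\gamma$ to within $3\zeta$ of $\rho_0$. Its cost is at most $(1+\varepsilon)E/d+C(d,\varepsilon,\zeta)$.

Lemma 7(b), with error $\zeta$, replaces this map by a head of depth at most $(1+\varepsilon)E/(d\ell)+C$ with smooth two-sided steps. The output law is within $\eta'+4\zeta=\eta$ of $p$. This proves Theorem 5.

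For Corollary 6, the lower bound is (1). For the upper bound, apply Theorem 5 to $p=\mathbf 1_S/|S|$ with $\eta'=\eta/2$. Then $E_{\eta'}(p)\le\log(1/|S|)$ and $H(F;S)\le\mathrm{TV}(F_\#\gamma,p)\le\eta$. ∎
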